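\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\PU}{\operatorname{Pr}_{\mathbf U}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\definedas}{\overset{\mathrm{def}}{=}}

\begin{document}

\title{Limits on Extending the Learned-Miller--Thomas Bound\\ from the Mean to Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned-Miller and Thomas bound the mean of a distribution on $[0,1]$ by completing an i.i.d.\ sample to a random CDF and taking the $(1-\alpha)$-quantile of the mean of that CDF. Their bound is now known to have guaranteed coverage. The construction applies to every stochastically monotone functional, and we ask how much of the guarantee survives. For conditional value at risk, at any tail level, the supremum of the failure rate over all sample sizes and distributions is exactly $\alpha(1+\ln(1/\alpha))$. For distributions with $k$ support points below $1$, the supremum over sample sizes, distributions, and monotone functionals is exactly $\alpha\sum_{j<k}\ln^j(1/\alpha)/j!$. One smooth spectral risk measure approaches this value for every $k$, so its worst-case coverage is zero. We also show that every spectral risk measure whose spectrum has a jump, or tends to zero at the origin, loses coverage at every confidence level. For smooth positive spectra with regular behavior at the endpoints, we characterize when lowering $\alpha$ restores coverage.
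\end{abstract}

\section{Introduction}

Many decisions made from small samples depend on more than an average. In finance, medicine, and safe reinforcement learning, the quantity to be certified is often a \emph{risk measure}, which gives extra weight to large losses. The best-known example is the conditional value at risk (CVaR), the average loss over a fixed fraction of the worst outcomes.

For the mean of a bounded random variable, a very good upper confidence bound is available. \citet{LMT} pair the sorted sample with sorted uniform variables. Among the CDFs passing through these pairs they take the stochastically largest, which they call the \emph{conservative completion}, and they report a quantile of its mean. An equivalent test had been proposed by \citet{Gaffke}. Its coverage was a conjecture until \citet{VT} proved it.

The conservative completion maximizes every functional that respects stochastic order, and not just the mean. Someone who needs to bound a risk measure therefore has two natural options:
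\begin{itemize}
\item evaluate the risk measure on a confidence envelope for the CDF, as \citet{Anderson} did for the mean, which is valid but loose;
\item substitute the risk measure for the mean in the construction of Learned-Miller and Thomas, which is never looser but comes with no guarantee.
\end{itemize}
This paper shows how far the second option can be taken. It fails for many standard risk measures. For CVaR we find the exact size of the failure, and hence the best possible correction to the confidence level.

\subsection{Problem Statement}

Let $X_1,\dots,X_n$ be i.i.d.\ with CDF $F$ on $[0,1]$, and let $\Z$ be their order statistics. Let $\U=(U_1,\dots,U_n)$ be the order statistics of an independent uniform sample on $[0,1]$, with $U_0\definedas0$. The conservative completion of the pairs $(z_i,u_i)$ is the CDF
\[
F_{(\z,\uu)}(x)\definedas u_{\#\{i\,:\,z_i\le x\}}\quad\text{for }0\le x<1,\qquad F_{(\z,\uu)}(1)\definedas 1 .
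\]
A real-valued Borel functional $T$ of distributions on $[0,1]$ is \emph{monotone} if $F\le F'$ pointwise implies $T(F)\ge T(F')$. For $\alpha\in(0,1)$, its \emph{completion bound} is
\[
T_\alpha(\z)\definedas Q\big(1-\alpha,\,T(F_{(\z,\U)})\big),
\]
where $Q(1-\alpha,Y)\definedas\inf\{y:\Pr(Y\le y)\ge1-\alpha\}$. When $T$ is the mean, this is the bound $m_\alpha$ of \citet{LMT}. We study the \emph{failure rate} and its worst case,
\[
f_\alpha(T,F,n)\definedas\Pr\big(T_\alpha(\Z)<T(F)\big),\qquad
f_\alpha(T)\definedas\sup_{n\ge1,\,F}f_\alpha(T,F,n).
\]
The bound has \emph{guaranteed coverage} if $f_\alpha(T)\le\alpha$ for every $\alpha$. We prove the following:
\begin{itemize}
\item a formula for $f_\alpha(T)$ when $T$ is CVaR (Theorem~\ref{thm:cvar});
\item a formula for the worst failure rate over monotone functionals when $F$ has $k$ support points below $1$, and risk measures with $f_\alpha(T)=1$ for every $\alpha$ (Theorem~\ref{thm:atoms});
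\item a condition that a spectral risk measure must satisfy if $f_\alpha(T)\le\alpha$ holds at even one $\alpha$ (Theorem~\ref{thm:necessary});
\item for regular spectra, a characterization of when $f_\alpha(T)\to0$ as $\alpha\to0$ (Theorem~\ref{thm:repair} and Corollary~\ref{cor:dichotomy}).
\end{itemize}

\section{Exact Failure Rates of the Completion Bound}

Let $G:[0,1]\to[0,1]$ be continuous and non-decreasing, with $G(0)=0$ and $G(1)=1$. It defines the monotone functional
\[
T^G(F)\definedas 1-\int_0^1G(F(x))\,dx=\int_0^1F^{-1}(u)\,dG(u).
\]
The choice $G(u)=u$ gives the mean. When $G$ is convex, $T^G$ is a \emph{spectral risk measure} \citep{Acerbi}, and the right derivative $\sigma$ of $G$ is its \emph{spectrum}. For $\beta\in(0,1)$, the choice $G(u)=(u-\beta)_+/(1-\beta)$ gives $\CVaR_\beta$.

Both of our exact results are expressed through
\[
\Psi_k(\alpha)\definedas\alpha\sum_{j=0}^{k-1}\frac{\ln^j(1/\alpha)}{j!},
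\]
the CDF of a product of $k$ independent uniform variables. It equals $\alpha$ when $k=1$ and increases to $1$ as $k\to\infty$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{theorem}\label{thm:cvar}
For all $\alpha,\beta\in(0,1)$,
\[
f_\alpha(\CVaR_\beta)=\Psi_2(\alpha)=\alpha\big(1+\ln(1/\alpha)\big).
\]
The supremum is approached by distributions on three points.
\end{theorem}
\end{minipage}}
\end{center}

A nominal $95\%$ bound on CVaR can therefore fail almost $20\%$ of the time. On the other hand, running the construction with $\alpha=0.0087$ gives a valid $95\%$ bound for every $n$, $\beta$, and $F$. In general, $\Psi_2^{-1}(\alpha)$ is the largest nominal level, not depending on $n$, that guarantees a failure rate of at most $\alpha$.

\citet{LMT} proved coverage of the mean for \emph{half-Bernoulli} distributions, which have one support point below $1$. Our second theorem extends their result to every monotone functional and gives the cost of each further support point.

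\begin{theorem}\label{thm:atoms}
Let $\alpha\in(0,1)$ and $k\ge1$. Let $\mathcal F_k$ be the set of distributions on $[0,1]$ with at most $k$ support points in $[0,1)$.
\begin{enumerate}
\item[(i)] For every monotone $T$ and every $n$, we have $f_\alpha(T,F,n)\le\Psi_k(\alpha)$ for all $F\in\mathcal F_k$, and $f_\alpha(T,F,n)\le\Psi_n(\alpha)$ for all $F$.
\item[(ii)] Let $T^G$ be a spectral risk measure with $G>0$ on $(0,1]$ and $u\sigma(u)/G(u)\to\infty$ as $u\to0$. Then
\[
\sup_{n\ge1,\,F\in\mathcal F_k}f_\alpha(T^G,F,n)=\Psi_k(\alpha),
\]
and consequently $f_\alpha(T^G)=1$.
\end{enumerate}
\end{theorem}

Part (ii) applies to the smooth convex function $G(u)=e^{2-2/u}$, for which $u\sigma(u)/G(u)=2/u$. For this risk measure, no fixed nominal level gives any positive coverage uniformly in $n$ and $F$.

\section{Understanding the Failure Rate}

This section rewrites the failure rate in terms of two independent uniform samples and collects three tools.

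\subsection{Two Uniform Samples}

Write $X_i=F^{-1}(V_i)$, where $V_1,\dots,V_n$ are independent uniforms with order statistics $V_{(i)}$. For $p\in[0,1]$, define
\[
N(p)\definedas\#\{i:V_i\le p\},\qquad N'(p)\definedas\#\{i\ge1:U_i\le p\},\qquad W_p\definedas U_{N(p)} .
\]
Then $F_{(\Z,\U)}(x)=W_{F(x)}$ for $x<1$, and
\begin{equation}\label{eq:counts}
W_p\le u\iff N'(u)\ge N(p).
\end{equation}
Let $\PU$ denote probability over $\U$ with the $V_i$ held fixed, and put
\[
K\definedas\PU\big(T(F_{(\Z,\U)})\ge T(F)\big).
\]
The definition of the quantile gives
\begin{equation}\label{eq:sandwich}
\Pr(K<\alpha)\le f_\alpha(T,F,n)\le\Pr(K\le\alpha).
\end{equation}

For $T=T^G$, let $\lambda$ be the image under $F$ of Lebesgue measure on $[0,1)$. Then $K$ equals
\begin{equation}\label{eq:K}
K(G,\lambda)\definedas\PU\Big(\int\big[G(W_p)-G(p)\big]\,\lambda(dp)\le0\Big).
\end{equation}
We use this definition for every continuous non-decreasing $G$, every finite measure $\lambda$ on $[0,1]$, and every $n\ge0$. Rescaling $\lambda$ does not change it.

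We will describe examples by giving $\lambda$. Suppose that, after normalization, $\lambda=\sum_{j=1}^k\lambda_j\delta_{p_j}$ with $0<p_1<\dots<p_k<1$. This measure comes from the CDF that takes the values $p_1,\dots,p_k$ on consecutive intervals of lengths $\lambda_1,\dots,\lambda_k$. That distribution lies in $\mathcal F_k$.

\subsection{Products of $p$-Values}

We say that a random variable $K\in[0,1]$ has \emph{order} $d$ if $\Pr(K\le\alpha)\le\Psi_d(\alpha)$ for all $\alpha\in(0,1)$. Equivalently, $K$ is stochastically at least a product of $d$ independent uniforms. A variable of order $1$ is a $p$-value. The following is the conditional form of Fisher's combination rule \citep{Fisher,BK}.

\begin{lemma}\label{lem:product}
Suppose that $K_1$ is measurable with respect to a $\sigma$-field $\mathcal H$ and has order $d_1$, and that $K_2$ has order $d_2$ conditionally on $\mathcal H$. Then $K_1K_2$ has order $d_1+d_2$.
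\end{lemma}
\begin{proof}
We have $\Pr(K_1K_2\le\alpha)\le\E\,\Psi_{d_2}(\min\{1,\alpha/K_1\})$. The integrand is non-increasing in $K_1$. Replacing $K_1$ by a product of $d_1$ uniforms therefore bounds the expectation by $\Psi_{d_1+d_2}(\alpha)$.
\end{proof}

\subsection{Concave $G$}

We use the following theorem of \citet{VT}, which is also stated as Theorem~2.1 of \citet{Ming}. If $Y_1,\dots,Y_n$ are independent, non-negative, independent of $\U$, and have means at most $1$, then
\[
\PU\Big(\sum_{i=1}^nY_i(U_i-U_{i-1})\le1\Big)
\]
is a $p$-value.

\begin{lemma}\label{lem:concave}
If $G$ is concave, then $K(G,\lambda)$ has order $1$.
\end{lemma}
\begin{proof}
Since $W_0=0$ almost surely, we may ignore any mass of $\lambda$ at $0$. On $(0,1]$, let $\nu(dp)=G'_-(p)\lambda(dp)$, where $G'_-$ is the left derivative. Concavity gives $pG'_-(p)\le G(p)-G(0)$, so $\theta\definedas\int p\,\nu(dp)$ is finite. Put $\phi(v)=\nu([v,1])$, so that $\E\phi(V_i)=\theta$. By concavity again,
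\[
\int\big[G(W_p)-G(p)\big]\lambda(dp)\le\int(W_p-p)\,\nu(dp)=\sum_{i=1}^n\phi(V_{(i)})(U_i-U_{i-1})-\theta .
\]
If $\theta=0$ or $n=0$, then $K(G,\lambda)=1$. Otherwise, since the spacings of $\U$ are exchangeable, the theorem above applies with $Y_i=\phi(V_i)/\theta$.
\end{proof}

So $T^G$ has guaranteed coverage when $G$ is concave. For risk measures, $G$ bends the other way.

\subsection{Nearly Independent Counts}

In the examples for Theorems~\ref{thm:cvar} and~\ref{thm:atoms}, the event in \eqref{eq:K} forces several nearly independent inequalities to hold at once. The next lemma computes the effect.

\begin{lemma}\label{lem:orthant}
Let $\xi_m$ be random vectors in $\mathbb R^k$ that, after each coordinate is centered and scaled, converge in distribution to $k$ independent standard normals. Let $H_m(y)=\Pr(\xi_m\ge y)$, with the inequality taken coordinatewise. Then $\Pr(H_m(\xi_m)<\alpha)\to\Psi_k(\alpha)$.
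\end{lemma}
\begin{proof}
Standardizing does not change $H_m(\xi_m)$. Because the limit law is continuous, the standardized $H_m$ converge uniformly to $y\mapsto\prod_j\Phi(-y_j)$, where $\Phi$ is the standard normal CDF. Hence $H_m(\xi_m)$ converges in distribution to a product of $k$ independent uniforms.
\end{proof}

\section{Beyond Half-Bernoulli Distributions}

Here we prove Theorem~\ref{thm:atoms}, beginning with the upper bounds.

\subsection{One Factor for Each Support Point}

Let $x_1<\dots<x_k$ be the support points of $F$ below $1$. (If there are fewer, the bound only improves.) Put $p_j=F(x_j)$ and $p_0=0$. If $W_{p_j}\le p_j$ for all $j$, then $F_{(\Z,\U)}\le F$. By \eqref{eq:counts} and the monotonicity of $T$,
\[
K\ge\PU\big(N'(p_j)\ge N(p_j)\text{ for }j=1,\dots,k\big).
\]
The counts $N'(p_j)$ form a Markov chain. From state $m$, step $j$ leads to $m+\operatorname{Bin}(n-m,\pi_j)$, where $\pi_j=(p_j-p_{j-1})/(1-p_{j-1})$. Let $h_j(m,m')$ be the probability that this step ends at or above $m'$. It is non-decreasing in $m$. Conditioning one step at a time gives
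\[
K\ge\prod_{j=1}^kh_j\big(N(p_{j-1}),N(p_j)\big).
\]
The counts $N(p_j)$ follow the same chain. Given the earlier counts, the $j$th factor is thus the upper tail function of $N(p_j)$ evaluated at $N(p_j)$, which is a $p$-value. By Lemma~\ref{lem:product}, $K$ has order $k$.

Now let $F$ be arbitrary. Suppose that, before sorting, the $i$th uniform used to form $\U$ is at most $V_i$ for each $i$. Then $U_i\le V_{(i)}$ for all $i$, so $W_p\le p$ for all $p$. Hence $K\ge\prod_iV_i$, which has order $n$. Together with \eqref{eq:sandwich}, this proves part (i).

\subsection{Finding Worst-Case Distributions}

Let $G$ be as in part (ii). Fix $0<t_1<\dots<t_k$, and for $n>t_k$ take
\[
p_j=\frac{t_j}{n},\qquad\lambda=\sum_{j=1}^k\frac{\delta_{p_j}}{G(p_j)} .
\]
The event in \eqref{eq:K} is then $\sum_jG(W_{p_j})/G(p_j)\le k$. On this event, for each $j$,
\[
kG(p_j)\overset{\text{(a)}}{\ge}G(W_{p_j})\overset{\text{(b)}}{\ge}G(p_j)+\sigma(p_j)(W_{p_j}-p_j),
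\]
where (a) holds because all terms of the sum are non-negative and (b) is convexity. Therefore $W_{p_j}\le(1+\epsilon_n)p_j$, where
\[
\epsilon_n=(k-1)\max_j\frac{G(p_j)}{p_j\sigma(p_j)}\to0 .
\]
By \eqref{eq:counts},
\begin{equation}\label{eq:forced}
K\le\PU\big(N'((1+\epsilon_n)p_j)\ge N(p_j)\text{ for all }j\big).
\end{equation}

Let $\xi$ be the vector of values of a unit-rate Poisson process at $t_1,\dots,t_k$, and let $H(y)=\Pr(\xi\ge y)$. As $n\to\infty$, each of the two vectors of counts in \eqref{eq:forced} converges in distribution to $\xi$. If an integer vector $y$ has $H(y)<\alpha$, then for all large $n$ we have $K<\alpha$ whenever $(N(p_j))_j=y$. Fatou's lemma gives
\[
\liminf_{n\to\infty}\Pr(K<\alpha)\ge\Pr(H(\xi)<\alpha).
\]

Finally, take $t_j=t^j$ and let $t\to\infty$. The standardized coordinates of $\xi$ are asymptotically jointly normal, with correlations $\sqrt{t_i/t_j}\to0$ for $i<j$. By Lemma~\ref{lem:orthant}, the right side tends to $\Psi_k(\alpha)$. With \eqref{eq:sandwich} and part (i), this proves the formula in part (ii). Letting $k\to\infty$ gives $f_\alpha(T^G)=1$.\hfill$\square$

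\section{Conditional Value at Risk}

Theorem~\ref{thm:atoms} gives no bound that is uniform in both $n$ and $F$. To obtain one, we count the concave pieces of $G$ instead of the support points of $F$.

\subsection{Splitting the Sample at a Quantile}

\begin{proposition}\label{prop:pieces}
Let $G$ be continuous and non-decreasing. Suppose that $\ell\ge0$ interior points divide $[0,1]$ into intervals on each of which $G$ is concave. Then, for every $n\ge0$ and every $\lambda$, the variable $K(G,\lambda)$ has order $2\ell+1$. If $\ell\ge1$ and $G$ is constant on the first interval, it has order $2\ell$.
\end{proposition}
\begin{proof}
We use induction on $\ell$. The case $\ell=0$ is Lemma~\ref{lem:concave}.

For $\ell\ge1$, let $\beta$ be the first dividing point and put $m=N(\beta)$. Map each of $[0,\beta]$ and $(\beta,1]$ affinely to the unit interval, carrying along the restrictions of $G$ and $\lambda$ and the points $V_i$ that lie in it. Let $K_-$ and $K_+$ be the values of \eqref{eq:K} in these two smaller problems, whose sample sizes are $m$ and $n-m$. Given $m$, the two rescaled samples are independent and uniform. So $K_-$ and $K_+$ are conditionally independent, with conditional orders $1$ and $2\ell-1$.

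Let $B=\PU(N'(\beta)\ge m)$. This is a function of $m$ and a $p$-value. We claim that
\begin{equation}\label{eq:factor}
K(G,\lambda)\ge B\,K_-\,K_+ .
\end{equation}

Let $\mathcal A$ be the event that $U_m\le\beta$ and that the integral in \eqref{eq:K}, restricted to $[0,\beta]$, is non-positive. It depends on $\U$ only through $U_1,\dots,U_m$, and it is preserved when these decrease. Given $N'(\beta)=m'\ge m$, they are the $m$ smallest of $m'$ independent uniforms on $[0,\beta]$. Discarding $m'-m$ of those uniforms before sorting can only increase them, and it produces the sample that defines $K_-$. Hence $\PU(\mathcal A)\ge BK_-$.

Next, the variables $U_i^+=(U_{m+i}-U_m)/(1-U_m)$, for $1\le i\le n-m$, are uniform order statistics independent of $U_1,\dots,U_m$. Put $U_0^+=0$. On $\mathcal A$,
\[
U_{m+i}\le\beta+(1-\beta)U_i^+\qquad\text{for }0\le i\le n-m .
\]
So on $\mathcal A$ the integral over $(\beta,1]$ is at most the integral that defines $K_+$, computed from the $U_i^+$. That integral is independent of $\mathcal A$ and is non-positive with probability $K_+$. This proves \eqref{eq:factor}.

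Lemma~\ref{lem:product} now gives order $1+1+(2\ell-1)$. If $G$ is constant on $[0,\beta]$, then $K_-=1$ and one factor disappears.
\end{proof}

For $\CVaR_\beta$ we have $\ell=1$ and $G=0$ on $[0,\beta]$. Therefore
\[
f_\alpha(\CVaR_\beta)\le\Psi_2(\alpha).
\]
The same bound holds for trimmed means. A convex combination of the mean and $\ell$ CVaRs has $f_\alpha\le\Psi_{2\ell+1}(\alpha)$. We do not claim that these last two bounds are sharp.

\subsection{A Matching Three-Point Distribution}

Let $\beta<p<1$, let $0<\epsilon<1-\beta$, and take $\lambda=\delta_\beta+\epsilon\delta_p$. The corresponding distribution has masses $\beta$, $p-\beta$, and $1-p$ at the points $0$, $1/(1+\epsilon)$, and $1$. For $\CVaR_\beta$, the event in \eqref{eq:K} is
\[
(W_\beta-\beta)_++\epsilon\,(W_p-\beta)_+\le\epsilon\,(p-\beta).
\]
It forces both $W_\beta\le\beta+\epsilon$ and $W_p\le p$. Hence
\begin{equation}\label{eq:three}
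K\le\PU\big(N'(\beta+\epsilon)\ge N(\beta),\ N'(p)\ge N(p)\big).
\end{equation}

Let $H_n$ be the joint upper tail function of $\xi_n=(N(\beta),N(p))$. For fixed $n$ and $p$, the vector $\xi_n$ takes finitely many values, and the right side of \eqref{eq:three} tends to $H_n(\xi_n)$ as $\epsilon\to0$. For small enough $\epsilon$, the failure rate is therefore at least $\Pr(H_n(\xi_n)<\alpha)$.

Now take $p=1-n^{-1/2}$ and let $n\to\infty$. Both coordinates of $\xi_n$ have variance tending to infinity, so Lindeberg's theorem applies. Their correlation is $\sqrt{\beta(1-p)/(p(1-\beta))}$, which tends to $0$. By Lemma~\ref{lem:orthant}, $\Pr(H_n(\xi_n)<\alpha)\to\Psi_2(\alpha)$. This completes the proof of Theorem~\ref{thm:cvar}.\hfill$\square$

\medskip
The atoms in our examples are not essential. Moving every observation by at most $\delta$ changes both $T^G_\alpha(\Z)$ and $T^G(F)$ by at most $\delta$. Since failure is a strict inequality, the same worst cases $f_\alpha(T^G)$ are approached by distributions with densities.

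\section{Related Work}

We group earlier work by whether it comes with a finite-sample coverage guarantee.

\subsection{Results with Guaranteed Coverage}

For the mean, the strongest result on the completion bound is the theorem of \citet{VT}. Our Proposition~\ref{prop:pieces} and Theorem~\ref{thm:repair} rely on it, while Theorems~\ref{thm:atoms} and~\ref{thm:necessary} do not. \citet{Ming} show that the resulting interval is inadmissible but first-order efficient, and \citet{BLM} study its optimality for a given ordering of samples. Those papers ask how much tighter a bound on the mean can be. We ask to which other functionals the guarantee extends.

The envelope method of \citet{Anderson} uses a fixed vector $\uu$ with $\Pr(\U\ge\uu)\ge1-\alpha$. The value $T(F_{(\z,\uu)})$ is then a valid bound for every monotone $T$, and \citet{TLM} used this approach for CVaR. Since $\U\ge\uu$ implies $T(F_{(\z,\U)})\le T(F_{(\z,\uu)})$, the completion bound is never larger, as \citet{LMT} observed for the mean. \citet{Phan} give a valid family of bounds built from conservative completions, and they remark that monotonicity is the only property of the mean that their proof needs. Theorem~\ref{thm:atoms} shows that the completion bound admits no such proof.

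\subsection{Results without Guaranteed Coverage}

The random CDF $F_{(\z,\U)}$ is the Bayesian bootstrap of \citet{Rubin}, with one added observation at $1$. \citet{Baudry} use its CVaR as a sampling index for bandit problems. Their guarantees concern regret and are not affected by our examples.

It is known in general terms that posterior probabilities of nonlinear hypotheses need not behave like $p$-values. \citet{ET} describe the effect of a curved boundary, and this idea underlies Theorem~\ref{thm:necessary}. \citet{Kitagawa} treat non-differentiable functions, and \citet{Balch} prove a general false confidence theorem. The law of a joint CDF evaluated at its own random vector, which appears in Lemma~\ref{lem:orthant}, is the Kendall distribution \citep{GR}. To our knowledge, exact worst-case failure rates for the completion bound beyond the mean have not been given before.

\section{Theoretical Analysis of Spectral Risk Measures}

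We now turn to general spectra. We first show that the loss of coverage is widespread, and then ask when a smaller $\alpha$ makes up for it.

\subsection{A Necessary Condition for Coverage}

\begin{theorem}\label{thm:necessary}
For all $\alpha,\rho\in(0,1)$ there is a constant $C=C(\alpha,\rho)$ with the following property. Let $T^G$ be a spectral risk measure with $f_\alpha(T^G,F,n)\le\alpha$ for every $n$ and every three-point distribution $F$. Then
\[
\sigma(v)\le\sigma(u)\exp\big(C(v^{1/3}-u^{1/3})\big)\qquad\text{for }0<u<v<\rho .
\]
In particular, $\sigma$ is continuous on $(0,1)$ and bounded away from zero.
\end{theorem}
\begin{proof}
The last sentence follows from the inequality, since $\rho$ is arbitrary and $\sigma$ is non-decreasing and not identically zero.

Put $\psi(u)=\int_0^u\exp(Cv^{1/3})\,dv$. The inequality says that $G$ is a concave function of $\psi$ on $(0,\rho)$. We suppose that it is not, and construct a distribution whose failure rate exceeds $\alpha$ when $C$ is large. Below, $c_1,c_2,c_3$ are positive constants that depend only on $\alpha$ and $\rho$. The sample size $n$ is taken large after everything else has been fixed.

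\emph{Step 1: the distribution.} On some closed subinterval of $(0,\rho)$, the function $G$ falls strictly below its chord in the coordinate $\psi$. The slope $s$ of this chord is positive, because otherwise $G$ would be constant there. So $G-s\psi$ has a local minimum at some $p\in(0,\rho)$. Put $s_0=s\psi'(p)$ and $\kappa=\psi''(p)/(4\psi'(p))=Cp^{-2/3}/12$. For some $x_0>0$,
\[
G(p+x)-G(p)\ge s_0\big(x+\kappa\min\{x^2,x_0^2\}\big).
\]
This holds for $|x|\le x_0$ by Taylor's theorem, and then for all $x$ with $p+x\in[0,1]$ by the convexity of $G$.

Let $q=(1+\rho)/2$, so that $\sigma(q)\ge s_0>0$. Define
\[
a=p^{-1/3},\qquad\lambda=\frac{\delta_q}{\sigma(q)}+\frac{a\,\delta_p}{s_0},\qquad L=(W_q-q)+a(W_p-p).
\]
This $\lambda$ corresponds to a three-point distribution. The integral in \eqref{eq:K} is at least $L+a\kappa\min\{(W_p-p)^2,x_0^2\}$. Writing $D=a\kappa p=C/12$, we obtain, for large $n$,
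\begin{equation}\label{eq:gain}
K\le\PU(L\le0)-\PU\Big(-\frac Dn<L\le0,\ |W_p-p|\ge\sqrt{p/n}\Big).
\end{equation}

\emph{Step 2: the first term.} Let
\[
\zeta_i=\one\{V_i\le q\}-q+a\big(\one\{V_i\le p\}-p\big),\qquad
t=\frac{\sum_i\zeta_i}{(\sum_i\zeta_i^2)^{1/2}} .
\]
The $\zeta_i$ are i.i.d.\ with mean zero. They satisfy $\E\zeta_i^2\ge q(1-q)$ and, since $a^3p=1$, also $\E|\zeta_i|^3\le8$ and $\E\zeta_i^2\le4$.

Let $\mathcal G$ be the event that $|N(p)/n-p|$ and $|N(q)/n-q|$ are both at most $n^{-1/3}$. Hoeffding's inequality gives $\Pr(\mathcal G^c)=o(n^{-1/2})$. On $\mathcal G$, the empirical moments of the $\zeta_i$ converge uniformly to their expectations.

The $n+1$ spacings of $\U$ are normalized independent unit exponentials $E_0,\dots,E_n$. Hence $\PU(L\le0)$ is the probability that $\sum_{i\ge1}\zeta_iE_i\le(q+ap)E_0$, and here $q+ap\le2$. The Berry--Esseen theorem for independent summands gives
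\begin{equation}\label{eq:be1}
\PU(L\le0)\le\Phi(-t)+c_1/\sqrt n\qquad\text{on }\mathcal G .
\end{equation}
For i.i.d.\ centered summands, the CDF of the self-normalized sum $t$ differs from $\Phi$ by at most an absolute constant times $\E|\zeta_1|^3/((\E\zeta_1^2)^{3/2}\sqrt n)$ \citep{BG,Shao}. So
\begin{equation}\label{eq:be2}
\sup_x\big|\Pr(t\ge x)-\Phi(-x)\big|\le c_2/\sqrt n .
\end{equation}

\emph{Step 3: the second term.} Put $z_\alpha=\Phi^{-1}(1-\alpha)$, and suppose that $\mathcal G$ holds and $|t-z_\alpha|\le1$. Let $Y_u=\sqrt n\,(W_u-N(u)/n)$ for $u\in\{p,q\}$. Then
\[
\sqrt n\,L=S+Y_q+aY_p,\qquad S=n^{-1/2}\textstyle\sum_i\zeta_i,\qquad|S|\le3(|z_\alpha|+1).
\]
Given the counts, $(W_p,W_q-W_p,1-W_q)$ has a Dirichlet distribution. By Stirling's formula, the density of $(Y_p,Y_q)$ converges to the density of a Brownian bridge at the times $(p,q)$. The convergence is uniform on compact sets and uniform over the counts allowed by $\mathcal G$.

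Under the limit law, the first coordinate has variance $p(1-p)$. Given that it equals $y$, the second has mean $y(1-q)/(1-p)$ and variance $(q-p)(1-q)/(1-p)$, which lies in $[(1-q)^2,1]$. Consequently, on the rectangle
\[
|y_p|\le2\sqrt p,\qquad|y_q|\le3(|z_\alpha|+1)+3,
\]
the density of $(Y_p,Y_q)$ is at least $c_3/\sqrt p$ for large $n$.

The condition $|W_p-p|\ge\sqrt{p/n}$ excludes an interval of values of $y_p$ of length $2\sqrt p$. It therefore leaves a subset of $[-2\sqrt p,2\sqrt p]$ of length at least $2\sqrt p$. For each $y_p$ in this subset we have $|ay_p|\le2$, so the condition $-D/n<L\le0$ selects an interval of values of $y_q$ of length $D/\sqrt n$ inside the rectangle. The second probability in \eqref{eq:gain} is thus at least $2c_3D/\sqrt n$.

\emph{Step 4: the failure rate.} Choose $C=12D$ so that $2c_3D>c_1+2c_2$. Suppose that $\mathcal G$ holds and that $\Phi(-t)\le\alpha+2c_2/\sqrt n$. For large $n$, this implies $t\ge z_\alpha-1$. If $t>z_\alpha+1$, then \eqref{eq:gain} and \eqref{eq:be1} give $K<\alpha$. If $t\le z_\alpha+1$, they give $K<\alpha$ when combined with Step 3. By \eqref{eq:be2},
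\[
\Pr(K<\alpha)\ge\alpha+c_2/\sqrt n-o(n^{-1/2})>\alpha .
\]
By \eqref{eq:sandwich}, this contradicts the assumption on $T^G$.
\end{proof}

\begin{corollary}\label{cor:examples}
Fix any $\alpha\in(0,1)$. For $G(u)=u^b$ with $b>0$, we have $f_\alpha(T^G)\le\alpha$ if and only if $b\le1$. We also have $f_\alpha(T^G)>\alpha$ for every convex combination of the mean and $\CVaR_\beta$ other than the mean itself, and for the transform of \citet{Wang}, whose spectrum is $\sigma(u)=\exp(\gamma\Phi^{-1}(u)-\gamma^2/2)$ with $\gamma>0$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:concave} covers $b\le1$. In each remaining case the spectrum has a jump or tends to $0$ at the origin.
\end{proof}

For integer $b$, the functional with $G(u)=u^b$ is the expected maximum of $b$ independent observations. Within this family, the mean lies exactly at the boundary of guaranteed coverage. We do not decide here whether any spectral risk measure other than the mean has guaranteed coverage.

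\subsection{When a Smaller $\alpha$ Restores Coverage}

If $f_\alpha(T)\to0$ as $\alpha\to0$, then any desired coverage can be reached with a nominal level that does not depend on $n$.

\begin{theorem}\label{thm:repair}
Let $T^G$ be a spectral risk measure with $\sigma>0$ on $(0,1)$. If $\ln\sigma(u)$ is a Lipschitz function of $\ln(u/(1-u))$, then $f_\alpha(T^G)\to0$ as $\alpha\to0$.
\end{theorem}
\begin{proof}
The curvature of $G$ contributes an error of order $1/n$ at each level $p$. We will offset it by lowering all of the $U_j$, at a cost in probability that does not depend on $n$.

Write $r(p)=\min\{p,1-p\}$. The derivative of $\ln(u/(1-u))$ is at most $4/r(p)$ when $|u-p|\le r(p)/2$. So there is a constant $A$, depending only on $G$, such that
\begin{equation}\label{eq:taylor}
G(p+x)-G(p)\le\sigma(p)\big(x+Ax^2/r(p)\big)\qquad\text{for }|x|\le r(p)/2 .
\end{equation}
Fix $\epsilon\in(0,1)$ and an integer $M\ge256$, to be chosen from $\epsilon$ and $A$ alone. For $n<4M$, the failure rate is at most $\Psi_{4M}(\alpha)$ by Theorem~\ref{thm:atoms}(i). Assume that $n\ge4M$, and set
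\[
h=M/n,\qquad w=\sqrt M/n\le h/16,\qquad I=[h/4,\,1-h/4].
\]

\emph{Step 1: lowering $\U$.} For $M\le j\le n$, let $R_j=(U_j-U_M)/(U_n-U_M)$. These variables are jointly independent of $(U_M,U_n)$. Define $\hat U_0=0$, $\hat U_j=\epsilon/n$ for $1\le j<M$, and
\[
\hat U_j=(1-R_j)\,\epsilon/n+R_j(1-h)\qquad\text{for }M\le j\le n .
\]
On the event $\{U_M\le\epsilon/n,\ U_n\le1-h\}$ we have $U_j\le\hat U_j$ for all $j$. This event is independent of the $\hat U_j$, and its probability is at least
\[
\binom nM(\epsilon/n)^M(1-2h)^n\ge(\epsilon/M)^Me^{-4M}\definedas b_0 .
\]
Therefore
\begin{equation}\label{eq:shift}
K\ge b_0\,\PU(J\le0),\qquad J\definedas\int\big[G(\hat U_{N(p)})-G(p)\big]\,\lambda(dp).
\end{equation}

\emph{Step 2: a typical event.} Let $\mathcal E$ be the event that $U_M\ge3h/4$, that $U_n\ge1-h/2$, and that $|W_p-p|\le r(p)/4$ for all $p\in I$. We claim that $\Pr(\mathcal E^c)\le c/M$ for an absolute constant $c$.

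The first condition fails with probability at most $12/M$, by Chebyshev's inequality. The second fails with probability at most $e^{-M/2}$. For the third, $N(u)/(nu)$ is a reverse martingale in $u$, and $(n-N(u))/(n(1-u))$ is a martingale. The same is true for $N'$. By Doob's inequality, outside an event of probability at most $3200/M$, both $N(u)$ and $N'(u)$ are within $nr(u)/10$ of $nu$ whenever $r(u)\ge h/8$. For $p\in I$, this gives
\[
N'\big(p-r(p)/4\big)<N(p)<N'\big(p+r(p)/4\big),
\]
and \eqref{eq:counts} proves the claim.

\emph{Step 3: bounding $J$.} Suppose that $\mathcal E$ holds and that $V_{(1)}\ge\epsilon/n$. For $j\ge M$,
\[
U_j-\hat U_j=(1-R_j)(U_M-\epsilon/n)+R_j(U_n-1+h)\ge h/2 .
\]
Thus $\hat U_j\le\max\{\epsilon/n,\,U_j-h/2\}$ for all $j$. There are three ranges of $p$ to consider.
\begin{itemize}
\item If $p<h/4$, then $W_p\le W_{h/4}<h/2$, and either $N(p)=0$ or $p\ge\epsilon/n$. In both cases $\hat U_{N(p)}\le p$.
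\item If $p>1-h/4$, then $\hat U_{N(p)}\le1-h<p$.
\item If $p\in I$, then $W_p-w\ge h/8\ge\epsilon/n$, so $\hat U_{N(p)}\le W_p-w$. Moreover, $|W_p-w-p|\le r(p)/2$.
\end{itemize}
Let $\nu$ be the restriction of $\sigma(p)\lambda(dp)$ to $I$. Rescale $\lambda$ so that $\nu(I)=1$, unless $\nu(I)=0$. By \eqref{eq:taylor},
\begin{equation}\label{eq:J}
J\le\int(W_p-p)\,\nu(dp)-w\,\nu(I)+\Delta,\qquad
\Delta\definedas A\int\frac{(W_p-p-w)^2}{r(p)}\,\nu(dp).
\end{equation}

Given $N(p)$, the variable $W_p$ has mean $\mu_p=N(p)/(n+1)$ and variance $\mu_p(1-\mu_p)/(n+2)$. Since $r(p)\ge1/n$ on $I$, it follows that $\E(W_p-p)^2\le4r(p)/n$ there. Also, $w^2=h/n\le4r(p)/n$ on $I$. Hence $\E\Delta\le16A/n$, and $\Pr(\Delta>w)\le16A/\sqrt M$.

\emph{Step 4: the failure rate.} Let $\mathcal B=\mathcal E^c\cup\{\Delta>w\}$, and choose $M$ so that $c/M+16A/\sqrt M\le\epsilon^2/2$. By Lemma~\ref{lem:concave},
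\[
K_0\definedas\PU\Big(\int(W_p-p)\,\nu(dp)\le0\Big)
\]
is a $p$-value. When $V_{(1)}\ge\epsilon/n$, inequalities \eqref{eq:shift} and \eqref{eq:J} give $K\ge b_0(K_0-\PU(\mathcal B))$.

Each of the events $\{V_{(1)}<\epsilon/n\}$, $\{K_0\le\epsilon\}$, and $\{\PU(\mathcal B)>\epsilon/2\}$ has probability at most $\epsilon$, the last by Markov's inequality. So $\Pr(K\le b_0\epsilon/2)\le3\epsilon$ for every $n\ge4M$ and every $\lambda$. It follows that $\limsup_{\alpha\to0}f_\alpha(T^G)\le3\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

For regular spectra, Theorems~\ref{thm:atoms} and~\ref{thm:repair} leave only two possibilities.

\begin{corollary}\label{cor:dichotomy}
Let $T^G$ be a spectral risk measure whose spectrum is positive and continuously differentiable on $(0,1)$. Suppose that $\eta(u)=u(1-u)\sigma'(u)/\sigma(u)$ has limits in $[0,\infty]$ at both endpoints. If $\eta(0+)<\infty$, then $f_\alpha(T^G)\to0$ as $\alpha\to0$. If $\eta(0+)=\infty$, then $f_\alpha(T^G)=1$ for every $\alpha\in(0,1)$.
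\end{corollary}
\begin{proof}
The function $\eta$ is the derivative of $\ln\sigma$ with respect to $\ln(u/(1-u))$. Its limit at $1$ is finite, because $\eta\ge1$ near $1$ would make $\sigma$ non-integrable. If $\eta(0+)<\infty$, then $\eta$ is bounded and Theorem~\ref{thm:repair} applies.

If $\eta(0+)=\infty$, then for every $b>0$ and all small enough $u$ we have $\sigma(v)\le\sigma(u)(v/u)^b$ for $v\le u$. Integrating over $v$ gives $u\sigma(u)/G(u)\ge b+1$, so Theorem~\ref{thm:atoms}(ii) applies.
\end{proof}

\section{Numerical Illustrations}

\subsection{The Size of the Effect}

The table gives the worst-case failure rates of Theorems~\ref{thm:cvar} and~\ref{thm:atoms}. Its last column, rounded down, is the nominal level at which the CVaR bound has failure rate at most $\alpha$.

\begin{center}
\begin{tabular}{c|cccc|c}
$\alpha$ & $\Psi_2(\alpha)$ & $\Psi_3(\alpha)$ & $\Psi_4(\alpha)$ & $\Psi_5(\alpha)$ & $\Psi_2^{-1}(\alpha)$\\ \hline
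0.10 & 0.330 & 0.595 & 0.799 & 0.916 & 0.0204\\
0.05 & 0.200 & 0.424 & 0.648 & 0.816 & 0.0087\\
0.01 & 0.056 & 0.162 & 0.325 & 0.512 & 0.0013
\end{tabular}
\end{center}

\subsection{A Failure with $n<30$}

Our constructions approach these rates as $n\to\infty$, but coverage is already lost in small samples. Take $n=23$, $\alpha=0.05$, and $T=\CVaR_{1/2}$. Let $X_i$ equal $0$, $0.999$, and $1$ with probabilities $1/2$, $3/8$, and $1/8$. This is the setting of \eqref{eq:three} with $p=7/8$ and $\epsilon=1/999$.

If the sample contains no ones, then $K\le(7/8)^{23}<0.047$. If it contains at least $16$ zeros, then $K\le\Pr(\operatorname{Bin}(23,\tfrac12+\epsilon)\ge16)<0.048$. The bound fails in both cases. By inclusion--exclusion, the failure rate of this nominal $95\%$ bound is at least
\[
\Big(\frac78\Big)^{23}+2^{-23}\sum_{i=0}^{7}\binom{23}{i}\Big(1-\Big(\frac34\Big)^i\Big)>0.085 .
\]

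\end{document}
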